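\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Real}{\mathbb{R}}

\title{Longest Learnable Bars via Tight Spans:\\
The Capacity of Filtration Learning for Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtration learning assigns a trainable weight to each point of a point cloud and uses the persistent homology of the weighted Rips filtration as a feature.
Such weights can create bars that the ordinary Rips filtration does not have.
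In this paper, we ask how long these bars can be.
We show that the longest attainable bar of degree one equals the $\ell_\infty$-distance from the data to the nearest tree metric up to a factor of $3$, and that this factor is sharp.
An explicit weight, computable in quadratic time, attains one third of the optimum, whereas it is NP-hard to guarantee more than seven eighths.
In any degree $k\ge1$, no weight creates a bar if and only if the tight span of the data has dimension at most $k$.
For $k\ge2$, however, this characterization is exponentially unstable: there are $n$-point clouds on which all attainable bars of degree at least $k$ have length at most $1$, but whose distance from every metric with a tight span of dimension at most $k$ is $2^{\Omega(n)}$.
As a consequence, Gromov's tree approximation lemma does not extend to the higher-rank hyperbolic spaces of J{\o}rgensen and Lang.
\end{abstract}

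\section{Introduction}

Persistent homology summarizes a point cloud by a collection of bars, and long bars are usually read as significant features of its shape.
The bars depend on a filtration, which was traditionally fixed in advance.
\citet{nishikawa2023} proposed to learn it.
Their network outputs a weight $w(x)$ for each point $x$ of a point cloud $X$, the ball around $x$ starts to grow at time $w(x)$, and in their experiments the 1st persistence diagram of the resulting filtration $R[X,w]$ is passed to a classifier.

Their theoretical result concerns which weight functions can be approximated.
It does not say what the weights can do to the diagram, and they can do more than suppress outliers.
For example, a sample of a half circle has no Rips bar of positive degree, since its neighborhood graphs are interval graphs.
Nevertheless, suitable weights create a loop on any four of its points.
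To interpret a learned bar, we therefore need to know what it says about the data.
This leads to the following questions:
\begin{itemize}
\item[(i)] On which point clouds can some weight create a bar of degree $k$?
\item[(ii)] How long can the bar be? In particular, if all weights give only short bars, are the data close to data on which they give none?
\item[(iii)] Can a weight giving a nearly longest bar be found efficiently?
\end{itemize}
The second part of (ii) asks for a converse to the stability of persistent homology.
We show that it holds for loops and fails in every higher degree.

\subsection{Contributions}

For a finite metric space $(X,d)$ with $n$ points, let $\lambda_k(d)$ be the supremum over all weights $w$ of the length of the longest degree-$k$ bar of $R[X,w]$.
We call it the $k$th \emph{capacity}.
Let $\tau_k(d)$ be the $\ell_\infty$-distance from $d$ to the set of dissimilarity matrices whose $k$th capacity is zero.
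Stability gives $\lambda_k\le\tau_k$.
Our results are the following.
\begin{enumerate}
\item We show that $\lambda_k(d)=0$ if and only if the tight span of $(X,d)$ has dimension at most $k$ (Theorem~\ref{thm:zero}). In particular, $\tau_1$ is the error of the best tree fit.
\item We prove that $\lambda_1\le\tau_1\le3\lambda_1$ and that both constants are optimal, even for Euclidean point clouds (Theorems~\ref{thm:one} and~\ref{thm:sharp}).
\item We give an $O(n^2)$-time construction of a weight whose bar has length at least $\lambda_1/3$, and show that approximating $\lambda_1$ within a factor smaller than $8/7$ is NP-hard (Theorems~\ref{thm:one} and~\ref{thm:hard}).
\item For every fixed $k\ge2$, we construct point clouds on which $\tau_k/\lambda_k$ is at least a constant times $2^{n/12}$ (Theorem~\ref{thm:gap}).
\end{enumerate}

\subsection{Related work}

Weighted Rips filtrations and their stability were studied by \citet{bell2019} and \citet{anai2020}, among others.
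For filtration learning and other optimization problems involving persistence, see the survey by \citet{carriere2026}.
We are not aware of an earlier study of the longest bar over all weights.

For unweighted filtrations, \citet{lim2024} identified Rips complexes with neighborhoods in the tight span.
This explains why tree metrics have no bars of positive degree \citep{lim2021}, and we use the same argument for one direction of Theorem~\ref{thm:zero}.
The other direction uses cross-polytopes on $2k+2$ points, whose unweighted diagrams were studied by \citet{gomez2021}.
\citet{balitskiy2024} bounded the lengths of bars from above by widths of the tight span and related quantities.
Our concern is the opposite direction, in which a geometric quantity forces a long bar to exist.

\citet{gromov1987} showed that a $\delta$-hyperbolic metric on $n$ points is within $O(\delta\log n)$ of a tree metric.
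\citet{agarwala1999} showed that essentially the same rooted construction approximates the best $\ell_\infty$ tree fit within a factor of $3$.
We use this construction, and strengthen their guarantee from $3\tau_1$ to $3\lambda_1$.
For geodesic spaces and graphs, bounded additive distance from a tree has been characterized by bottleneck and cycle conditions \citep{kerr2020,berger2024}.
These results are the closest in spirit to Theorem~\ref{thm:one}, which gives a homological criterion with the optimal constant for arbitrary finite metric spaces.

\citet{dress1984} characterized the dimension of the tight span by an inequality on $2k+2$ points.
\citet{jorgensen2022} relaxed it by an additive constant and extended several properties of Gromov hyperbolic spaces to the resulting class.
Corollary~\ref{cor:gromov} shows that tree approximation does not extend.
Our construction borrows two ideas: the link between Pfaffians over valued fields and tree-like metrics \citep{speyer2004,pachter2005}, and von Staudt's classical encoding of arithmetic by incidences.

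\section{Background}\label{sec:background}

Throughout the paper, $X$ is a finite set, $k\ge1$, and homology has coefficients in an arbitrary fixed field.

\subsection{Weighted Rips Filtrations}

Let $d$ be a metric on $X$ and let $w\colon X\to\Real$.
The complex $R[X,w]_t$ has as vertices the points with $w(x)\le t$.
A set of vertices is a simplex if $d(x,y)\le2t-w(x)-w(y)$ for all its pairs.
A point $(b,b')$ of the $k$th persistence diagram is called a \emph{bar} of degree $k$ and length $b'-b$.

It is convenient to drop the triangle inequality.
A \emph{dissimilarity} is any real function $d$ on unordered pairs of distinct points of $X$, and $\|d\|\coloneqq\max|d(x,y)|$.
A \emph{shift} of $d$ is a dissimilarity of the form $d(x,y)+u(x)+u(y)$.
For $r\in\Real^X$, let $K_d(r)$ be the clique complex of the graph on $X$ whose edges are the pairs with
\[
d(x,y)\le r_x+r_y .
\]
For $t\in\Real$, we write $r+t$ for the vector obtained by adding $t$ to every coordinate.
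The subcomplex of a complex $K$ induced on $W\subset X$ is denoted by $K[W]$.

\subsection{Tight Spans}

\paragraph{Basic Properties}
The \emph{tight span} $E$ of a finite metric space $(X,d)$ is the set of pointwise minimal functions $f$ satisfying $f(x)+f(y)\ge d(x,y)$ for all $x,y\in X$, equipped with the supremum metric.
We use the following standard facts \citep{dress1984,lang2013}; see also \citet[Section~3]{jorgensen2022}.
\begin{itemize}
\item[(T1)] $E$ is a finite polyhedral complex.
For $f\in E$, the pairs with $f(x)+f(y)=d(x,y)$ form a graph, possibly with loops, whose edges cover $X$.
The dimension of the smallest cell containing $f$ is the number of bipartite components of this graph.
\item[(T2)] The map $x\mapsto d(x,\cdot)$ embeds $X$ isometrically in $E$, and the distance from $f$ to $x$ is $f(x)$.
Closed balls in $E$ have a common point if and only if any two centers are at distance at most the sum of the radii.
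The space $E$ and all nonempty intersections of closed balls are contractible.
\end{itemize}

\paragraph{Combinatorial Dimension}
The \emph{combinatorial dimension} of a metric space is the supremum of the dimensions of the tight spans of its finite subsets.
Following \citet{jorgensen2022}, a metric space is \emph{$(k,\delta)$-hyperbolic} if, for every family of points $x_i$ indexed by $I=\{\pm1,\dots,\pm(k+1)\}$, there is a permutation $\sigma\ne-\mathrm{id}$ of $I$ such that
\begin{equation}\label{eq:hyp}
\sum_{i\in I}d(x_i,x_{-i})\le\sum_{i\in I}d(x_i,x_{\sigma(i)})+2\delta .
\end{equation}
For $k=1$, this is Gromov's $\delta$-hyperbolicity.
By \citet[Theorem~9]{dress1984}, a space is $(k,0)$-hyperbolic if and only if its combinatorial dimension is at most $k$.
Examples are $\ell_\infty$-products of $k$ trees.
A finite metric has combinatorial dimension at most one exactly when it is a tree metric.

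We use the following reformulation, which makes sense for dissimilarities.

\begin{definition}
An \emph{$m$-cross} of $d$ consists of $m$ disjoint pairs of points and a function $f$ on these $2m$ points such that $f(x)+f(y)=d(x,y)$ for the $m$ given pairs, and $f(x)+f(y)>d(x,y)$ for all other pairs of distinct points.
We write $\dim d\le k$ if $d$ has no $(k+1)$-cross.
\end{definition}

For metrics, this agrees with the combinatorial dimension (Lemma~\ref{lem:dim}).

\section{Capacity of Filtration Learning}\label{sec:capacity}

In this section, we define the two quantities to be compared and answer question (i).
The proofs are in Appendix~\ref{app:capacity}.

\begin{definition}
The \emph{$k$th capacity} $\lambda_k(d)$ of a dissimilarity $d$ is the supremum, over $w\in\Real^X$, of the lengths of the degree-$k$ bars of $(K_d(t-w))_{t\in\Real}$.
It is zero if there are no such bars.
We also set
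\[
\tau_k(d)\coloneqq\inf\{\|d-d'\|\mid d'\text{ is a dissimilarity on $X$ with }\dim d'\le k\}.
\]
\end{definition}

Equivalently, $\lambda_k(d)\le\epsilon$ if and only if $H_k(K_d(r))\to H_k(K_d(r+\epsilon))$ is zero for every $r$.
The next two results show that these definitions agree with those in the introduction.

\begin{lemma}\label{lem:basic}
Let $d$ be a dissimilarity on a set $X$ of $n$ points.
\begin{enumerate}
\item[(a)] If $d$ is a metric, then $R[X,w]$ and $(K_d(t-w))_t$ have the same bars of degree $k$.
\item[(b)] The quantities $\lambda_k$ and $\tau_k$ are invariant under shifts, are positively homogeneous, and do not increase under restriction to a subset.
\item[(c)] They are $1$-Lipschitz functions of $d$.
\item[(d)] There is an absolute constant $C$ such that, for $M>Cn\|d\|$, the shift $d+M$ is the distance matrix of a point cloud in $\Real^{n-1}$.
\end{enumerate}
\end{lemma}

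Part (d) is the additive constant device of multidimensional scaling \citep{cailliez1983}.
Together with (b), it turns all our examples into Euclidean point clouds.

\begin{theorem}\label{thm:zero}
The following are equivalent: \textup{(1)} $\lambda_k(d)=0$; \textup{(2)} $\dim d\le k$; \textup{(3)} $\lambda_j(d)=0$ for all $j\ge k$.
Consequently, $\lambda_j(d)\le\tau_k(d)$ for every $d$ and all $j\ge k$.
\end{theorem}

\begin{remark}\label{rem:network}
The network of \citet{nishikawa2023} computes $w(x)$ from a global feature and a sum $\sum_y\phi(d(x,y))$.
If the multisets $\{d(x,y)\}_{y\in X}$ are pairwise distinct, then $\phi(t)=(t,t^2,\dots,t^n)$ separates the points.
Hence their architecture, with continuous maps as its components, represents every weight on $X$.
This condition holds for generic point clouds with $n\ge3$.
By Lemma~\ref{lem:basic}(c), it can be imposed on our examples with an arbitrarily small loss.
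\end{remark}

\section{Capacity in Degree One}\label{sec:one}

In this section, we answer questions (ii) and (iii) for loops.
The proofs are in Appendix~\ref{app:one}.

Let $d$ be a metric and fix a base point $p\in X$.
We write $(x|y)\coloneqq\frac12(d(p,x)+d(p,y)-d(x,y))$ for the Gromov product, and set
\[
(x|y)^*\coloneqq\max_{x=x_0,\dots,x_m=y}\ \min_{0\le i<m}(x_i|x_{i+1}),
\qquad
\Delta\coloneqq\max_{x\ne y}\bigl[(x|y)^*-(x|y)\bigr].
\]

\begin{theorem}\label{thm:one}
For every finite metric space with at least two points and every base point,
\[
\lambda_1(d)\le\tau_1(d)\le\Delta\le3\lambda_1(d).
\]
More precisely, there is a tree metric within distance $\Delta$ of $d$.
If $\Delta>0$ is attained by the pair $x,y$, then the weight
\begin{equation}\label{eq:weight}
w(v)\coloneqq
\begin{cases}
-2(x|y)-\frac43\Delta & \text{if }v=p,\\
-d(p,v)-\frac23\Delta & \text{if }v\in\{x,y\},\\
-d(p,v) & \text{otherwise}
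\end{cases}
\end{equation}
gives a bar of degree one and length at least $\Delta/3$.
It can be computed with $O(n^2)$ arithmetic operations.
\end{theorem}

Thus a nearly optimal weight is the negative distance to an arbitrary point, corrected at three points.
Combining Theorems~\ref{thm:zero} and~\ref{thm:one}, we also obtain $\lambda_k\le3\lambda_1$ for all $k$.
If some weight creates a bar of any positive degree, then \eqref{eq:weight} creates a loop that lives at least one third as long.

The next theorem shows that no other construction of weights or trees can improve the constants.

\begin{theorem}\label{thm:sharp}
The vertices of a square satisfy $\lambda_1=\tau_1>0$.
For every $\epsilon>0$, there is a Euclidean point cloud with $\lambda_1\le1$ and $\tau_1\ge3-\epsilon$.
\end{theorem}

Some constant loss is also unavoidable for efficient algorithms, unless $\mathrm P=\mathrm{NP}$.

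\begin{theorem}\label{thm:hard}
Given the distance matrix of a Euclidean point cloud with integer distances, it is NP-hard to distinguish between $\lambda_1\ge1$ and $\lambda_1\le7/8$.
\end{theorem}

\section{Capacity in Higher Degrees}\label{sec:higher}

Since Theorem~\ref{thm:zero} treats all degrees alike, one might expect an inequality $\tau_k\le C_k\lambda_k$.
In this section, we show that it fails even if $C_k$ is allowed to grow subexponentially with the number of points.
The proofs are in Appendix~\ref{app:higher}.

\begin{theorem}\label{thm:gap}
Let $k\ge2$ and $J\ge1$.
There is a Euclidean point cloud with $n=12J+4k+18$ points such that, over every coefficient field,
\[
\lambda_j(d)\le1\quad\text{for all }j\ge k,
\qquad\text{while}\qquad
\tau_k(d)\ge\frac{2^J}{48}.
\]
\end{theorem}

We start from a dissimilarity of dimension at most $k$ that consists of two halves.
In each half, the dimension bound forces one length to be exactly $2^J$ times another.
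The halves interact only at the small scale, where the dimension bound forces their small lengths to agree.
We then dilate one half slightly.
Weighted filtrations detect only the small mismatch where the halves interact, but restoring the dimension bound requires a change at the large scale.

The example has a consequence that does not mention persistence.
It should be compared with Gromov's bound $O(\delta\log n)$ for $k=1$.

\begin{corollary}\label{cor:gromov}
Let $k\ge2$ and $J\ge1$.
There is a $(k,2k+2)$-hyperbolic space with $12J+4k+18$ points such that every map from it to a metric space of combinatorial dimension at most $k$ changes some distance by at least $2^J/48$.
\end{corollary}

\section{Conclusion}

We studied the longest bar that a learned weight can create on a point cloud.
The dimension of the tight span determines the degrees in which bars can appear.
In degree one, the longest attainable bar measures the distance to tree metrics up to the sharp factor $3$, and a nearly optimal weight has a closed form.
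In higher degrees, short bars do not imply that the data are close to data without bars.

\paragraph{Limitations and future work}
First, the examples in Theorems~\ref{thm:sharp}, \ref{thm:hard} and~\ref{thm:gap} have ambient dimension growing with $n$, and we do not know what happens in a fixed dimension.
Second, on symmetric point clouds an isometry-invariant network cannot represent every weight, so the capacity is only an upper bound for it.
Third, the best approximation factor for $\lambda_1$ lies between $8/7$ and $3$, and we do not know whether $\lambda_{k+1}\le C_k\lambda_k$ for $k\ge2$.
Finally, our results concern the lengths of bars and make no claim about classification accuracy.

\newpage
\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

\section{Proofs of the results in Section~\ref{sec:capacity}}\label{app:capacity}

We begin by relating crosses to the tight span.

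\begin{lemma}\label{lem:dim}
\textup{(a)} If $d$ is a metric with $\dim d\le k$, then its tight span has dimension at most $k$.
\textup{(b)} If $d$ is the pullback of a $(k,0)$-hyperbolic metric under any map, then $\dim d\le k$.
\end{lemma}
\begin{proof}
(a) Suppose that the graph of some $f\in E$ in (T1) has $k+1$ bipartite components.
Choosing one edge from each of them gives a $(k+1)$-cross.

(b) Suppose that the pairs $\{x_i,x_{-i}\}$, $1\le i\le k+1$, and $f$ form a cross.
For a point $x$ of the cross and one of these pairs not containing it, we have
\[
2f(x)+d(x_i,x_{-i})>d(x,x_i)+d(x,x_{-i})\ge d(x_i,x_{-i}),
\]
so $f(x)>0$.
Hence $d(x_i,x_j)<f(x_i)+f(x_j)$ for all $j\ne-i$, including $j=i$.
Every $\sigma\ne-\mathrm{id}$ then satisfies $\sum_i d(x_i,x_{\sigma(i)})<2\sum_if(x_i)=\sum_id(x_i,x_{-i})$, contradicting \eqref{eq:hyp} with $\delta=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
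(a) Put $r=t-w$.
Then $R[X,w]_t$ is the subcomplex of $K_d(r)$ induced on $\{x\mid r_x\ge0\}$.
If $r_x<0$, any two neighbors $y,z$ of $x$ are adjacent, since $d(y,z)\le r_y+r_z+2r_x$.
Thus the link of $x$ in any induced subcomplex is a simplex or empty, and deleting $x$ does not change $H_k$.
The inclusions $R[X,w]_t\subset K_d(t-w)$ therefore induce an isomorphism of persistence modules.

(b) If $d'$ is the shift of $d$ by $u$, then $K_{d'}(r+u)=K_d(r)$, and $f\mapsto f+u$ matches their crosses.
Scaling is treated in the same way.
A cross of a restriction is a cross of $d$, which gives the claim on restrictions for $\tau_k$.
For $\lambda_k$, take $r$ so negative outside the subset that these points stay isolated during the time interval considered.

(c) The claim is immediate for $\tau_k$.
If $\|d-d'\|\le\epsilon$ and $\lambda=\lambda_k(d')$, then
\[
K_d(r)\subset K_{d'}(r+\epsilon/2)\subset K_{d'}(r+\epsilon/2+\lambda)\subset K_d(r+\epsilon+\lambda).
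\]
The middle inclusion is zero on $H_k$, so $\lambda_k(d)\le\lambda+\epsilon$.

(d) Number the points, and let $D_{ij}=1+d(i,j)/M$ for $i\ne j$ and $D_{ii}=0$.
The matrix $\frac12(D_{in}^2+D_{jn}^2-D_{ij}^2)_{i,j<n}$ differs entrywise by $O(\|d\|/M)$ from the matrix with $1$ on the diagonal and $1/2$ elsewhere, whose eigenvalues are at least $1/2$.
For $C$ large it is positive definite, and hence is the Gram matrix of a realization of $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Clearly (3) implies (1).
Suppose that $d$ has a $(k+1)$-cross with function $f$.
On its $2k+2$ points, $K_d(f-t)$ is the boundary of a cross-polytope, which is a $k$-sphere, for all small $t>0$.
Hence $\lambda_k(d)>0$ by Lemma~\ref{lem:basic}(b), and (1) implies (2).

Assume (2).
After a shift, $d$ is a metric, and its tight span $E$ has dimension at most $k$ by Lemma~\ref{lem:dim}.
By (T2), the subpolyhedra $\{f\in E\mid f(x)\le t-w(x)\}$ have nerve $R[X,w]_t$, and their nonempty intersections are contractible.
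Let $U$ be their union.
The nerve theorem and the contractibility of $E$ give
\[
H_j(R[X,w]_t)\cong H_j(U)\cong H_{j+1}(E,U)=0\qquad(j\ge k).
\]
This proves (3).
The last assertion follows from Lemma~\ref{lem:basic}(c).
\end{proof}

\section{Proofs of the theorems in Section~\ref{sec:one}}\label{app:one}

In this appendix and the next, we often reverse signs.
For a dissimilarity $c$ and $s\in\Real^X$, we write $L_c(s)\coloneqq K_{-c}(-s)$.
Its edges are the pairs with
\[
s_x+s_y\le c(x,y),
\]
and $\lambda_k(-c)\le\epsilon$ means that $H_k(L_c(s))\to H_k(L_c(s-\epsilon))$ is zero for every $s$.
If $c$ is twice the Gromov product of $d$ at some base point, then $-c$ is a shift of $d$.

\subsection{The nearly optimal weight}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The first inequality is part of Theorem~\ref{thm:zero}.
The function $\rho(x,y)=d(p,x)+d(p,y)-2(x|y)^*$ is a $0$-hyperbolic pseudometric; this is Gromov's construction, see \citet[Lemmas~3.4 and~3.7]{kerr2020}.
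By definition, $d-2\Delta\le\rho\le d$.
Adding $\Delta$ to the distances between distinct points gives a tree metric within $\Delta$ of $d$.
Hence $\tau_1(d)\le\Delta$.

Now let $\Delta>0$ be attained by $x,y$, and put $a=(x|y)\ge0$.
There is a chain $x=x_0,\dots,x_m=y$ of distinct points with $(x_i|x_{i+1})\ge a+\Delta$ for all $i$.
It avoids $p$, because $(p|v)=0$ for all $v$.
Define
\[
s_p=-a-\Delta/3,\qquad s_x=s_y=a+\Delta/3,\qquad s_v=a+\Delta\quad\text{for all other }v.
\]
For the weight \eqref{eq:weight}, two points $u,v$ are adjacent in $K_d(t-a-\Delta-w)$ if and only if
\[
s_u+s_v\le2(u|v)+2t .
\]
Let $0\le t<\Delta/3$.
Then consecutive points of the chain are adjacent, the neighbors of $p$ are exactly $x$ and $y$, and $x$ and $y$ are not adjacent.
The cycle $p,x_0,\dots,x_m,p$ passes once through the edge $px$, which lies in no triangle.
Its class is therefore nonzero for all these $t$, so there is a bar of length at least $\Delta/3$.

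Finally, $(u|v)^*$ is the smallest edge value on the path from $u$ to $v$ in a maximum spanning tree for the Gromov products.
Prim's algorithm and one traversal from each vertex compute all these values with $O(n^2)$ operations.
\end{proof}

\subsection{Sharpness of the constants}

We first show that gluing at a point does not increase the capacity.

\begin{lemma}\label{lem:wedge}
Let $(X,d)$ be a metric space with $X=Y\cup Y'$, $Y\cap Y'=\{z\}$, and $d(y,y')=d(y,z)+d(z,y')$ for all $y\in Y$ and $y'\in Y'$.
Then $\lambda_k(d)\le\max\{\lambda_k(d|_Y),\lambda_k(d|_{Y'})\}$.
\end{lemma}
\begin{proof}
Let $c$ be twice the Gromov product at $z$, and let $L=L_c(s)$.
Choose $x_0$ minimizing $s$.
By symmetry, we may assume $x_0\in Y$.
Put $A=Y'\setminus\{z\}$, so that $c\ge0$ everywhere and $c=0$ between $Y$ and $A$.

Suppose that a simplex of $L$ meets both $Y$ and $A$.
Each of its vertices $v$ has a neighbor $v'$ on the other side, so $s_v+s_{x_0}\le s_v+s_{v'}\le0$.
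Hence the simplex lies in the closed star of $x_0$.
The chain complex of $L$ relative to this star is thus the direct sum of the corresponding relative chain complexes of $L[Y]$ and $L[A\cup\{x_0\}]$.
Since stars are cones,
\[
H_k(L)\cong H_k(L[Y])\oplus H_k(L[A\cup\{x_0\}])
\]
via the inclusions.
The restriction of $c$ to $A\cup\{x_0\}$ is a copy of its restriction to $Y'$, with $x_0$ in place of $z$.
The two summands therefore die within time $\lambda_k(d|_Y)$ and $\lambda_k(d|_{Y'})$, respectively.
\end{proof}

In contrast, repeated gluing can triple the distance to tree metrics.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The unit square has a Rips bar of length $(\sqrt2-1)/2$, and its metric is within this distance of a constant.
This proves the first assertion.

Let $Y=\{0,1,2,3,4\}$, with $d(0,i)=6$ and $d(i,j)=3+3|i-j|$ for distinct $i,j\ge1$.
This is a metric, since all distances lie in $[6,12]$.
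Its shift by $u=(3,-1,1,1,-1)$ equals $6$ on $\{1,2\}$ and $\{3,4\}$, and lies in $[8,10]$ on all other pairs.
Replacing the latter values by $9$ gives an ultrametric, which is a tree metric.
Hence $Y$ has $\lambda_1\le1$.

Let $X$ be the set of words of length at most $N$ in the letters $1,2,3,4$.
For each word $v$ of length less than $N$, put a copy of $Y$ on $\{v,v1,v2,v3,v4\}$, with $v$ in the role of $0$.
Give $X$ the shortest path metric $d$.
By Lemma~\ref{lem:wedge}, $\lambda_1(d)\le1$.

Suppose that $\dim d'\le1$ and $\theta\coloneqq\|d-d'\|\le3$.
Let $o$ be the empty word, and call the words of length $N$ leaves.
Divide $[-3,3]$ into $N$ intervals of length $6/N$, and color each leaf $y$ by the interval containing $d'(o,y)-d(o,y)$.
Let $C(v)$ be the set of colors of the leaves extending $v$.
Some word $v$ of length less than $N$ satisfies $C(vi)=C(v)$ for all four letters $i$.
Otherwise we could descend from $o$ to a leaf and lose a color at each of the $N$ steps.
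We may thus choose leaves $y_i$ extending $vi$, for $i=1,\dots,4$, with a common color $[e,e+6/N]$.

Take Gromov products at $o$, and mark those of $d'$ with a prime.
We have $(y_i|y_{i+1})=d(o,v)+3$ and $(y_1|y_4)=d(o,v)$.
Therefore
\[
(y_i|y_{i+1})'\ge d(o,v)+3+e-\theta/2,\qquad
(y_1|y_4)'\le d(o,v)+e+6/N+\theta/2 .
\]
Since $d'$ is a shift of a tree metric, it satisfies the four-point condition on distinct points.
Applying this condition twice gives $(y_1|y_4)'\ge\min_i(y_i|y_{i+1})'$, and so $\theta\ge3-6/N$.
Taking $N$ large and applying Lemma~\ref{lem:basic}(b),(d) finishes the proof.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a 3-CNF formula with at most $q$ variables and at most $q$ clauses.
Put $h=2q$ and $m=3h+1$.
The set $X$ is divided into layers indexed by $\mathbb Z/m$.
Layer $i$ consists of the two truth values of the $i$th variable, and layer $3q+j$ consists of the literal occurrences in the $j$th clause.
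Every other layer is a single point.
A \emph{conflict} is a pair consisting of a truth value and a literal that it falsifies.
Both arcs of $\mathbb Z/m$ between the layers of a conflict have length in $[h+1,2h]$.

Set $d(x,y)=0$ if the layers of $x$ and $y$ are at cyclic distance at most $1$.
Set $d(x,y)=1$ if this distance lies in $[2,h]$ or if the pair is a conflict.
Set $d(x,y)=2$ otherwise.
By Lemma~\ref{lem:basic}, adding an integer of order $|X|$ makes $d$ Euclidean without changing $\lambda_1$.

Suppose that the formula is satisfiable.
Then we can choose one point from each layer without a conflict, and we restrict $d$ to these points.
Take the zero weight and a time $0\le t<1$.
The complex contains the cycle through consecutive layers, and each oriented edge has a displacement in $[-h,h]$.
The displacements around a triangle add up to a multiple of $m$ of absolute value at most $3h$, hence to zero.
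The winding number is thus an integral cohomology class, and it takes the value $1$ on our cycle.
This gives $\lambda_1(d)\ge1$.

Suppose now that the formula is unsatisfiable.
Let $\gamma$ be a simple cycle in $K_d(r)$.
It suffices to show that $\gamma$ is null-homotopic in $K'=K_d(r+7/8)$.
Let $a$ be the maximum of $r$ on $\gamma$, attained at $x_0$.
Every edge $xy$ of $\gamma$ has $r_x+r_y\ge0$, and every pair with $r_x+r_y\ge1/4$ is an edge of $K'$.

Assume first that $a\ge3/8$.
Call a vertex $x$ of $\gamma$ low if $r_x<1/4-a$.
The two neighbors of a low vertex on $\gamma$ have $r>1/8$, so they are not low and are adjacent in $K'$.
We can therefore remove all low vertices by a homotopy.
The remaining loop lies in the star of $x_0$.

Assume next that $a<3/8$, so that $|r|<3/8$ on $\gamma$.
Then all edges of $\gamma$ have $d=0$, and any two vertices of $\gamma$ with $d\le1$ are adjacent in $K'$.
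Choose one vertex of $\gamma$ in each layer that it meets.
The vertices of $\gamma$ in two consecutive layers span a simplex of $K'$.
Hence $\gamma$ is homotopic to a closed walk in the graph joining the chosen vertices of consecutive layers.
If some layer is missed, this graph is a forest, and we are done.
Otherwise it is an $m$-cycle, and it contains a conflict because the formula is unsatisfiable.
The conflict is an edge of $K'$ and splits the $m$-cycle into two loops, each consisting of this edge and an arc of length at most $2h$.
Each loop lies in the star of a middle vertex of its arc.
Thus $\lambda_1(d)\le7/8$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:higher}}\label{app:higher}

\subsection{Two lemmas}

The first lemma bounds the capacity after one half of a space has been dilated.
The bound does not depend on the sizes of the halves.

\begin{lemma}\label{lem:dilate}
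Let $X=X_+\sqcup X_-$, and let $c_0\ge0$ be a dissimilarity with $\dim(-c_0)\le k$ and $c_0\le B$ between $X_+$ and $X_-$.
For $0<\eta\le1$, put $c=(1+\eta)c_0$ on pairs inside $X_+$ and $c=c_0$ on all other pairs.
Then $\lambda_j(-c)\le2\eta B$ for all $j\ge k$.
\end{lemma}
\begin{proof}
Fix $j\ge k$.
By Theorem~\ref{thm:zero}, all complexes $L_{c_0}(\cdot)$ and $L_{(1+\eta)c_0}(\cdot)$, and all their induced subcomplexes, have $H_j=0$.
Given $s$, we show that $H_j(L_c(s))\to H_j(L_c(s-2\eta B))$ is zero.

\emph{Case 1: $\min s\ge-B$.}
Put $s'=s/(1+\eta)$ on $X_+$ and $s'=s$ on $X_-$, so that $s'\ge-B$.
It suffices to prove
\[
L_c(s)\subset L_{c_0}(s'-\eta B/2)\subset L_c(s-2\eta B).
\]
For pairs inside one half, both inclusions follow by scaling.
For $x\in X_+$ and $y\in X_-$, we have $s_x+s_y=s'_x+s'_y+\eta s'_x$.
The first inclusion follows from $s'_x\ge-B$.
For the second, suppose that $s'_x+s'_y\le c_0(x,y)+\eta B$.
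Then $s'_x\le3B$, and hence $s_x+s_y\le c(x,y)+4\eta B$.

\emph{Case 2: $s_{x_0}<-B$ for some $x_0$.}
Let $Z=\{x\mid s_x\le B\}$ and $W_\pm=X_\pm\cup Z$.
There is no edge between $X_+\setminus Z$ and $X_-\setminus Z$, so $L_c(s)$ is the union of $L_c(s)[W_+]$ and $L_c(s)[W_-]$.
Their intersection $L_c(s)[Z]$ is a cone with apex $x_0$, because $c\ge0$.
By the Mayer--Vietoris sequence, $H_j(L_c(s))$ is generated by classes from these two subcomplexes.
It therefore suffices to prove
\begin{align*}
L_c(s)[W_-]&\subset L_{c_0}(s-\eta B)[W_-]\subset L_c(s-\eta B),\\
L_c(s)[W_+]&\subset L_{(1+\eta)c_0}(s)[W_+]\subset L_c(s-\eta B).
\end{align*}
Since $c_0\le c\le(1+\eta)c_0$, only the first inclusion of the first line and the second inclusion of the second line need an argument.
If $x,y\in Z$ satisfy $s_x+s_y\le(1+\eta)c_0(x,y)$, then
\begin{equation}\label{eq:trunc}
s_x+s_y\le\min\{2B,(1+\eta)c_0(x,y)\}\le c_0(x,y)+2\eta B .
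\end{equation}
The pairs of $W_-$ with $c\ne c_0$ lie in $Z$, so \eqref{eq:trunc} proves the first line.
A pair of $W_+$ with $c\ne(1+\eta)c_0$ either lies in $Z$, where \eqref{eq:trunc} applies, or joins the two halves, where $(1+\eta)c_0\le c+\eta B$.
This proves the second line.
\end{proof}

The second lemma extracts linear equations from the dimension bound.
A \emph{tie} of $c_0$ is a set of $2k+2$ points with a function $f$ on it such that $f(x)+f(y)\le c_0(x,y)$ for all its pairs, and the pairs with equality form an even cycle together with a perfect matching of the remaining points.

\begin{lemma}\label{lem:tie}
Suppose that $c_0$ has a tie with cycle $z_1,\dots,z_{2m}$, and put $z_{2m+1}=z_1$.
Every $c'$ sufficiently close to $c_0$ with $\dim(-c')\le k$ satisfies
\[
\sum_{i\text{ odd}}c'(z_i,z_{i+1})=\sum_{i\text{ even}}c'(z_i,z_{i+1}).
\]
\end{lemma}
\begin{proof}
Suppose that the even sum exceeds the odd sum by $D>0$; the other case is symmetric.
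We look for $f'$ such that $f'(x)+f'(y)$ equals $c'(x,y)$ on the odd edges and on the matching, and equals $c'(x,y)-D/m$ on the even edges.
These equations are consistent, because the alternating sum of their right-hand sides around the cycle is zero.
There is a unique solution that agrees with $f$ at $z_1$ and at one chosen end of each matching edge.
It satisfies $\max|f'-f|=O(k\|c'-c_0\|)$.
Hence the strict inequalities of the tie remain true for $f'$ and $c'$ when $c'$ is close to $c_0$.
The odd edges, the matching and the function $-f'$ then form a $(k+1)$-cross of $-c'$, a contradiction.
\end{proof}

\subsection{The construction}

Fix $k\ge2$ and $J\ge1$, and let $\pi$ be an indeterminate.
We equip $\mathbb Q[\pi]^{2k}$ with a basis $e_1,e'_1,\dots,e_k,e'_k$ and the alternating form $\omega$ for which $\omega(e_i,e'_i)=1$ and all other pairs of basis vectors are orthogonal.
Let $\nu(x,y)\in\{0,1,\dots,\infty\}$ be the order of vanishing of $\omega(x,y)$ at $\pi=0$.

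\paragraph{One half.}
Let $A$ be the set of pairs $(m,0)$, $(0,m)$ and $(m,m)$ with $m\in\{1,2,4,\dots,2^J\}$.
Let $X_+$ consist of the basis and, for $(a,b)\in A$, the vectors
\[
V_{a,b}=e_1+\pi^ae'_1+\pi^{a+b}e_2,\quad
P_a=e_1+\pi^ae'_1,\quad
Q_b=\pi^be_1+e'_2,\quad
T_{a+b}=\pi^{a+b}e'_1-e'_2 .
\]
There are $3(J+1)$ vectors of the first type and $J+2$ of each other type, so $|X_+|=6J+2k+9$.
The vector $V=V_{a,b}$ is orthogonal to $P_a$, $Q_b$ and $T_{a+b}$.
The finite values of $\nu$ between these four vectors and the basis are
\begin{gather*}
\nu(V,e_1)=\nu(P_a,e_1)=a,\qquad \nu(V,e'_1)=\nu(P_a,e'_1)=0,\qquad \nu(Q_b,e'_1)=b,\\
\nu(V,e'_2)=\nu(T_{a+b},e_1)=a+b,\qquad \nu(Q_b,e_2)=\nu(T_{a+b},e_2)=0 .
\end{gather*}
For each $x\in\{P_a,Q_b,T_{a+b}\}$, the basis together with $V$ and $x$ is a tie of $\nu$.
The following table gives $f$ and the cycle, where $\ell=a+b+1$ and $f(e_i)=f(e'_i)=0$ for $i\ge3$.
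The matching consists of the pairs $e_ie'_i$ outside the cycle.
\begin{center}
\begin{tabular}{cccccccl}
\toprule
$x$ & $f(V)$ & $f(x)$ & $f(e_1)$ & $f(e'_1)$ & $f(e_2)$ & $f(e'_2)$ & cycle\\
\midrule
$P_a$ & $a+1$ & $a+1$ & $-1$ & $-a-1$ & $2$ & $-2$ & $V,e_1,x,e'_1$\\
$Q_b$ & $-1$ & $\ell$ & $a+1$ & $-a-1$ & $-\ell$ & $\ell$ & $V,e_1,e'_1,x,e_2,e'_2$\\
$T_{a+b}$ & $-1$ & $\ell$ & $-1$ & $1$ & $-\ell$ & $\ell$ & $V,e'_1,e_1,x,e_2,e'_2$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The other half.}
Every $x\in X_+$ has a nonzero constant term $\bar x\in\mathbb Q^{2k}$.
Choose $u\in\mathbb Q^{2k}$ with $\omega(\bar x,u)\ne0$ for all $x\in X_+$, and put
\[
\tilde x\coloneqq x+\pi^3\omega(x,u)u .
\]
This transvection preserves $\omega$.
For $x,y\in X_+$, the coefficient of $\pi^3$ in $\omega(x,\tilde y)$ is that in $\omega(x,y)$ plus $\omega(\bar x,u)\omega(\bar y,u)$.
After multiplying $u$ by a large integer, all these coefficients are nonzero.
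Let $X_-=\{\tilde x\mid x\in X_+\}$ and $X=X_+\sqcup X_-$.
Then $\nu\le3$ between $X_+$ and $X_-$.

The halves are linked by further ties.
Let $U=\{e_1,e'_1,P_0,P_1\}$.
On pairs of distinct elements of $U$, we have $\nu=0$, except that $\nu(e_1,P_1)=1$.
Take three distinct elements $x,y_0,z_0\in U$, and let $y\in\{y_0,\tilde y_0\}$ and $z\in\{z_0,\tilde z_0\}$.
On the set $\{x,\tilde x,y,z\}\cup\{e_i,e'_i\mid i\ge2\}$, define
\[
f(x)=f(\tilde x)=1,\qquad f(y)=\nu(x,y_0)-1,\qquad f(z)=\nu(x,z_0)-1,\qquad f(e_i)=f(e'_i)=0 .
\]
Since the transvection is the identity modulo $\pi^3$, equality holds along the cycle $x,y,\tilde x,z$.
For the same reason, $\nu\ge3$ on the pair $x\tilde x$ and between the cycle and the remaining points.
Also $f(y)+f(z)<0\le\nu(y,z)$.
Hence this set is a tie, which we call a \emph{linking tie}.

\paragraph{Removing infinite values.}
Enumerate $X$ as $v_1,\dots,v_n$.
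Choose an integer $N$ larger than the degrees of all $v_i$ and all $\omega(v_i,v_j)$, and larger than twice every value of the functions $f$ above.
Put $\hat v_i=v_i+\pi^N(e_1+ie'_1)$ and $c_0(v_i,v_j)=\nu(\hat v_i,\hat v_j)$.
The coefficient of $\pi^{2N}$ in $\omega(\hat v_i,\hat v_j)$ is $j-i$, so $c_0$ is finite on distinct points.
It agrees with $\nu$ where $\nu$ is finite, and is at least $N$ elsewhere.
All the ties above are therefore ties of $c_0$.

\begin{lemma}\label{lem:pfaffian}
We have $\dim(-c_0)\le k$.
\end{lemma}
\begin{proof}
Suppose that $-c_0$ has a $(k+1)$-cross.
Its pairs form the unique perfect matching of its $2k+2$ points with the least total value of $c_0$.
In the Pfaffian of the matrix $(\omega(\hat x,\hat y))$ on these points, one term thus has strictly smaller order than all the others.
The Pfaffian is then nonzero, although the matrix has rank at most $2k$.
\end{proof}

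Next, we combine the equations given by the ties.
For a dissimilarity $c'$, write
\[
\chi_{c'}(x_1,x_2;y_1,y_2)\coloneqq c'(x_1,y_1)-c'(x_1,y_2)-c'(x_2,y_1)+c'(x_2,y_2)
\]
and
\[
\Lambda(c')\coloneqq\chi_{c'}(P_{2^J},P_0;e_1,e'_1)-\chi_{c'}(\tilde P_{2^J},\tilde P_0;\tilde e_1,\tilde e'_1).
\]

\begin{lemma}\label{lem:rigid}
Every $c'$ sufficiently close to $c_0$ with $\dim(-c')\le k$ satisfies $\Lambda(c')=0$.
\end{lemma}
\begin{proof}
Put $\kappa=c'(e_2,e'_2)-c'(e_1,e'_1)$ and
\begin{gather*}
\alpha(a)=c'(P_a,e_1)-c'(P_a,e'_1),\qquad
\beta(b)=c'(Q_b,e'_1)-c'(Q_b,e_2)+\kappa,\\
\gamma(m)=c'(T_m,e_1)-c'(T_m,e_2)+\kappa .
\end{gather*}
For $V=V_{a,b}$, Lemma~\ref{lem:tie} applied to the three ties of the table gives
\begin{gather*}
c'(V,e_1)-c'(V,e'_1)=\alpha(a),\qquad c'(V,e'_2)-c'(V,e_1)=\beta(b),\\
c'(V,e'_2)-c'(V,e'_1)=\gamma(a+b).
\end{gather*}
Hence $\alpha(a)+\beta(b)=\gamma(a+b)$ for $(a,b)\in A$.
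For $m\in\{1,2,4,\dots,2^{J-1}\}$, it follows that
\[
\alpha(0)+\beta(m)=\alpha(m)+\beta(0),\qquad
\alpha(m)+\beta(m)=\alpha(2m)+\beta(0).
\]
Subtracting gives $\alpha(2m)-\alpha(0)=2(\alpha(m)-\alpha(0))$.
By induction,
\[
\chi_{c'}(P_{2^J},P_0;e_1,e'_1)=2^J\chi_{c'}(P_1,P_0;e_1,e'_1).
\]
The same identity holds in $X_-$, since the transvection preserves $\omega$ and so carries the ties of the table to ties.

The linking ties give $c'(x,y)-c'(x,z)=c'(\tilde x,y)-c'(\tilde x,z)$.
We can therefore replace the four arguments of $\chi_{c'}(P_1,P_0;e_1,e'_1)$ by their images in $X_-$, one at a time, without changing its value.
This proves $\Lambda(c')=0$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Define $c$ from $c_0$ as in Lemma~\ref{lem:dilate}, with $B=3$ and a small $\eta>0$.
By Lemmas~\ref{lem:dilate} and~\ref{lem:pfaffian}, we have $\lambda_j(-c)\le6\eta$ for all $j\ge k$ and every field.
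Both terms of $\Lambda(c_0)$ equal $2^J$, so $\Lambda(c)=\eta2^J$.

Suppose that $\dim(-c')\le k$ and $\|c'-c\|<\eta2^J/8$.
Then $\|c'-c_0\|\le\eta(\|c_0\|+2^J)$.
If $\eta$ was chosen small enough, Lemma~\ref{lem:rigid} gives $\Lambda(c')=0$.
However, $|\Lambda(c)-\Lambda(c')|\le8\|c-c'\|<\eta2^J$, which is a contradiction.
Thus $\tau_k(-c)\ge\eta2^J/8$.
By Lemma~\ref{lem:basic}, $d=M-c/(6\eta)$ has the required properties for large $M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gromov}]
Take $(X,d)$ from Theorem~\ref{thm:gap}.
The assertion on maps follows from Lemma~\ref{lem:dim}(b) and the bound on $\tau_k(d)$.
It remains to show that $\lambda_k(d)\le1$ implies \eqref{eq:hyp} with $\delta=2k+2$.

Suppose that a family $(x_i)_{i\in I}$ violates \eqref{eq:hyp} for every $\sigma\ne-\mathrm{id}$.
Its points are distinct, since otherwise composing $-\mathrm{id}$ with a transposition would leave the sum unchanged.
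Put $\rho_i=\frac12d(x_i,x_{-i})$ and $D_{ij}=d(x_i,x_j)-\rho_i-\rho_j$.
In the complete directed graph on $I$, give the arc $i\to j$ the value $D_{i,-j}$.
A directed cycle, viewed as a permutation $\zeta$ of $I$, has total value
\[
\sum_{i\in I}d(x_i,x_{-\zeta(i)})-\sum_{i\in I}d(x_i,x_{-i})<-2(2k+2),
\]
and it has at most $2k+2$ arcs.
Hence we can add some $\mu>2$ to every arc without creating a cycle of positive value.
Let $h_i$ be the largest value of a path starting at $i$ after this change.
Then $D_{i,-j}+\mu\le h_i-h_j$ for all $i\ne j$.

Set $f(x_i)=\rho_i+\frac12(h_i-h_{-i})$.
We have $f(x_i)+f(x_{-i})=d(x_i,x_{-i})$.
For $j\ne\pm i$, averaging the inequalities for the arcs $i\to-j$ and $j\to-i$ gives $f(x_i)+f(x_j)\ge d(x_i,x_j)+\mu$.
On these $2k+2$ points, $K_d(f-t)$ is therefore the boundary of a cross-polytope for $0<t\le\mu/2$.
This yields $\lambda_k(d)\ge\mu/2>1$, a contradiction.
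\end{proof}

\end{document}
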